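# Secure Topology Switching for Long Platoons in the Presence of Large Gain Modification Attacks: An Integrality Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which gain modification attacks on a vehicle platoon can be defeated by changing only the communication topology. The vehicles are discrete-time double integrators with sampling time $\hat T$ and gains $k_v>\hat Tk_p>0$. The defender measures the states exactly and may select any undirected, unweighted topology at each sample. No fixed topology is stable once $d=\hat Tk_v-\hat T^2k_p$ reaches $2$. We show that repeated switching has no such ceiling, and that in long platoons its only obstruction is arithmetic.

First, for constant gains common to all followers, state-dependent switching stabilizes all sufficiently long platoons if and only if $(\hat T^2k_p,\hat Tk_v)$ is not a pair of integers or equals $(1,2)$. The positive result extends to unknown, vehicle-dependent velocity gains in any known compact range that avoids integer pairs, provided they change sufficiently rarely. The attack may last forever. Second, when disconnected topologies are allowed, periodic schedules on platoons of suitable length defeat an open dense set of common gains with $d>2$, but never those with $d\in\{2,3,\dots\}$. In the same setting, the largest $d$ that $N$ followers can survive, for some $k_p$, has order $N^2$.

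## 1 Introduction

A vehicular platoon holds its formation by feeding back relative positions and velocities received over a network. An adversary who rewrites the feedback gains can destabilize it without falsifying any message, as Dadras et al. showed in [2]. Proposed countermeasures include a fractional-order controller [3] and retuning the vehicles that have not been attacked [4]. Both require access to a controller.

Nikoutadbir, Torabi and Bolouki [1] considered the case in which every follower's velocity gain may be compromised. They gave consensus conditions under limits on attack duration and frequency. For attacks exceeding these limits, they proposed switching to a topology with a smaller largest eigenvalue, which widens the interval of stable gains. Since links are either on or off, that eigenvalue is at least one, so a large enough attack defeats every fixed topology. This raises the question studied here: *which attacks can be defeated if the defender keeps switching?*

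Results on consensus over switching networks usually design the gain for a given class of topologies, as in Sevim and Goren-Sumer [5] and Chen et al. [6]. Switching has also served as the control action. Mao et al. [7] used it for continuous-time second-order agents on weighted graphs, where the sampling instability considered here does not occur. Jeter et al. [8] identified switching rates that synchronize saddle-focus oscillators whose coupling is too strong. For general switched linear systems, Stanford and Urbano [9] showed that state-dependent switching can succeed when determinants rule out every fixed schedule, and general bounds were developed in [10], [11]. Arithmetic effects are known for reachability with finite control sets [12] and for finite-time gossiping [13]. To our knowledge, no earlier work determines which gains can be tolerated by switching unweighted links.

This paper makes two contributions. Firstly, for $k_v>\hat Tk_p>0$, we determine exactly which common constant gains a long platoon can survive. Away from integer pairs, the stabilizing rule uses connected topologies, identifies the attacked gains online, and needs no limit on attack duration. Secondly, allowing disconnected topologies, we show that periodic schedules succeed on an open dense set of large gains, and we find the order of the largest tolerable gain in terms of the platoon length. Three ideas are borrowed: the rounding argument of Beck and Fiala [14], the compactness argument that passes from pointwise to exponential stabilization [9], [10], and the successive annihilation of Laplacian modes used in finite-time consensus [15].

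Section 2 gives the model. Section 3 treats state-dependent switching, and Section 4 treats periodic schedules and platoon length. Examples and conclusions follow in Sections 5 and 6. The main construction is in the Appendix.

*Notation:* For $z\in\mathbb R^2$, $|z|$ is the maximum norm, and $\|x\|=\max_i|x_i|$ for a platoon state $x$. The Euclidean norm is $\|\cdot\|_2$.

## 2 Problem formulation and preliminaries

### 2.1 Graph Theory

The leader is vehicle $0$ and the followers are $1,\dots,N$. A *topology* is a simple, undirected, unweighted graph on $\{0,\dots,N\}$. A follower adjacent to the leader is *pinned*. The topology is *connected* if every follower has a path to the leader. As in [1], $H=L+D$, where $L$ is the Laplacian of the follower graph and $D$ is the diagonal $0$–$1$ pinning matrix. The *star* pins every follower and has no other link, so that $H=I$.

### 2.2 Problem Formulation

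The leader moves at constant speed. Let $p_i$ be the error of vehicle $i$ from its desired position, let $v_i$ be $\hat T$ times its velocity error, and put $x_i=(p_i,v_i)$ and $x_0=0$. The normalized gains are $c=\hat T^2k_p>0$ and $g_i=\hat Tk_{v,i}$. Every active link carries the current state, as in the model behind [1, Lemma 1]. The closed loop is

$$
\begin{aligned}
p_i(t+1)&=p_i(t)+v_i(t),\\
v_i(t+1)&=v_i(t)-c\,(H(t)p(t))_i-g_i(t)\,(H(t)v(t))_i .
\end{aligned}\tag{1}
$$

Consensus means $x(t)\to0$.

For a common gain $g$, write $d=g-c$ and $\ell(p,v)=cp+gv$. We call $s_i=\ell(x_i)$ the *signal* of vehicle $i$. One step decreases $v_i$ by $(Hs)_i$. On an eigenspace of $H$ with eigenvalue $\lambda$, the step acts by

$$
M(\lambda)=\begin{bmatrix}1&1\\-c\lambda&1-g\lambda\end{bmatrix}=K(\lambda)A,\qquad
K(\lambda)=\begin{bmatrix}1&0\\-c\lambda&1-d\lambda\end{bmatrix},\qquad
A=\begin{bmatrix}1&1\\0&1\end{bmatrix}.\tag{2}
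$$

Hence the determinant of one step is $\det(I-dH)$.

*Lemma 1* ([1]): A fixed connected topology is Schur stable if and only if $0<c<g<2/\lambda_{\max}(H)+c/2$.

Since $\lambda_{\max}(H)\ge1$, no fixed topology achieves consensus when $d\ge2$.

### 2.3 Attack Model

The attacker selects the gains $g_i(t)$ from a compact set $J\subset(c,\infty)$ and leaves $c$ unchanged. Let $F(t)$ count the instants $t'$, $0<t'<t$, at which the gain vector differs from its value at $t'-1$. A permanent attack with constant gains has $F=0$.

A *switching rule* chooses $H(t)$ from $x(0),\dots,x(t)$. It may depend on $c$ and $J$, but it is not told the gains.

## 3 Secure consensus by state-dependent switching

The rule divides the platoon into blocks that interact only with the leader. A *block* consists of $n$ *hosts* with a common constant gain $g\in J$, and at most one *guest* with an arbitrary constant gain $g'\in J$.

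*Lemma 2:* Let $g\in J$ and $(c,g)\notin\mathbb Z^2$. For every sufficiently large even $n$, every $g'\in J$ and every block state $x\ne0$, some finite sequence of connected topologies takes $x$ to a state of norm less than $\|x\|/2$.

*Proof:* See Appendix E.

The construction has three stages. Non-integrality lets the defender create two groups of vehicles whose states differ by a very small nonzero amount. Links between the groups then spread them into a long, finely spaced ladder. A link between nearby ladder vehicles produces a small input even at high gain, and many such links together approximate the inputs of a deadbeat controller.

*Theorem 1:* Let $c>0$ and let $J\subset(c,\infty)$ be compact.

(a) Suppose $(c,g)\notin\mathbb Z^2$ for every $g\in J$. There are $N_0$, $C>1$ and $\rho\in(0,1)$, depending only on $c$ and $J$, such that for every $N\ge N_0$ some switching rule guarantees

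$$
\|x(t)\|\le C^{\,1+F(t)}\rho^{\,t}\,\|x(0)\|\tag{3}
$$

for all initial states and all attacks with values in $J$. Every topology used is connected, and followers $i,j$ are linked only if $|i-j|<2N_0$.

(b) Suppose all followers have a constant gain $g>c$ with $(c,g)\in\mathbb Z^2\setminus\{(1,2)\}$. For every $N$, there is an initial state from which no sequence of topologies achieves consensus.

*Proof:* (a) First, suppose the gains are constant and known. For $g\in J$, fix a size $n(g)$ for which Lemma 2 holds. For a given sequence of topologies, the strict halving inequality is an open condition on the state and all the gains. The unit sphere and $J$ are compact. Hence there are a neighborhood $U(g)$ and a time $\tau(g)$ such that the norm of every state can be halved within $\tau(g)$ steps, whenever the host gains lie in $U(g)$ and the guest, if present, has gain in $J$. The host gains need no longer be equal.

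Cover $J$ by finitely many such neighborhoods $U_1,\dots,U_q$, with block sizes $n_1,\dots,n_q$. Let $\bar n$ be the largest size and $\tau$ the largest time, and set $N_0=q\bar n(\bar n+1)$.

Cut the platoon into segments of consecutive followers, each with between $N_0$ and $2N_0$ members. Within a segment, assign each follower to a set $U_j$ containing its gain, and form as many groups of $n_j$ hosts as possible. Fewer than $q\bar n$ followers remain, and there are at least $q\bar n$ groups. Each remaining follower can therefore be the guest of a different group.

Each block applies halving sequences one after another, or uses the star if its state is zero. One step multiplies the norm by at most $L_0=2+2(\bar n+1)(c+\max J)$, whatever the gains in $J$. Thus

$$
\|x(t)\|\le C_0\rho^t\|x(0)\|,\qquad C_0=2L_0^\tau,\quad \rho=2^{-1/\tau}.\tag{4}
$$

Second, suppose the gains are unknown. Each segment keeps estimates $\hat g_i\in J$ and runs the preceding rule for these estimates. An event occurs when a measured state differs from its prediction. By (1), a mispredicted vehicle had $(Hv)_i\ne0$ and $g_i\ne\hat g_i$ in the last step, and its gain in that step can be computed from the measurement. The segment corrects these estimates, forms new blocks and restarts.

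While the gain vector is constant, each estimate is corrected at most once. A segment therefore has $r\le2N_0(1+F(t))$ mispredicted steps before time $t$. Between them, its trajectory is the predicted one and (4) applies. Its norm at time $t$ is thus at most $C_0^{r+1}L_0^r\rho^{t-r}\|x(0)\|$. This proves (3) with $C=C_0(C_0L_0/\rho)^{2N_0}$.

(b) Integer states remain integer, so they can converge to zero only by reaching it. If $d\ge2$, then $\det(I-dH)\equiv1\pmod d$. Every step is invertible, and no nonzero state reaches zero.

Otherwise $d=1$ and $c\ge2$. Start with $v=0$ and $p=(1,0,\dots,0)$. By (1), the state is constant modulo $c$, so it never reaches zero. ∎

*Corollary 1:* For a common constant gain $g>c>0$, the following are equivalent.

1. For some $N$, topology switching achieves consensus from every initial state.
2. For all sufficiently large $N$, switching among connected topologies achieves exponential consensus.
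3. Either $(c,g)\notin\mathbb Z^2$ or $(c,g)=(1,2)$.

*Proof:* For $(c,g)=(1,2)$, use the star, since $M(1)^2=0$. All other cases follow from Theorem 1 with $J=\{g\}$. ∎

*Remark 1:* If $\hat T^2k_p$ is not an integer, Theorem 1(a) applies to every compact $J\subset(c,\infty)$. Exponential consensus then follows from the frequency condition $F(t)\le\mathcal F_0+f_0t$ with $f_0<\ln(1/\rho)/\ln C$. The duration condition of [1, Assumption 2] is not needed.

*Remark 2:* Theorem 1 establishes a limit of what switching can do, rather than a practical design. Its constants come from compactness and are not estimated. The rule is centralized within each segment, may pin any follower, and produces large transients. Noise, saturation and collision avoidance are not modeled.

## 4 Limits of attack mitigation

In this section all followers have the same known constant gain $g>c$, and disconnected topologies are allowed. We first ask whether the defender needs to measure the state.

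*Theorem 2:*

(a) If $d\in\{2,3,\dots\}$, then for no $c$ and $N$ does a single sequence of topologies achieve consensus from all initial states.

(b) In the region $c>0$, $d>2$, the pairs $(c,d)$ for which a periodic sequence exponentially stabilizes a platoon of some length form an open dense set.

*Proof:* (a) Every step has a nonzero integer determinant, since $\det(I-dH)\equiv1\pmod d$. The transition matrix therefore cannot tend to zero.

(b) Schur stability of the transition matrix over one period is an open condition. For density, fix $(c_0,d_0)$ and an integer $n$ with $y_0=nc_0/d_0>1$. The function $\psi(y)=(2y-1)/y^2$ is a homeomorphism from $(1,\infty)$ onto $(0,1)$.

For an odd prime $P$, put $\nu_r=2-2\cos(2\pi r/P)$. Taking $P$ large, choose nonzero residues $r,r'$ such that $\mu=\nu_r$ is close to $1/d_0$ and $\lambda=\nu_{r'}$ is close to $\psi(y_0)/d_0$. Define

$$
d=1/\mu,\qquad y=\psi^{-1}(\lambda d),\qquad c=yd/n .
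$$

Then $(c,d)$ is as close to $(c_0,d_0)$ as we wish.

We have $K(\mu)(p,v)=p\,(1,-c/d)$. The first coordinate of $A^nK(\lambda)A^n(1,-c/d)$ is $1-2y+\lambda dy^2=0$. Hence

$$
K(\mu)A^nK(\lambda)A^nK(\mu)A=0.\tag{5}
$$

Label $P$ followers by $\mathbb Z_P$. For $a\ne0$, the ring joining $i$ to $i\pm a$ has eigenvalue $\nu_{ak}$ on the Fourier mode $k$. For each $k\ne0$, three rings separated by empty topologies therefore realize (5) on that mode. All these topologies preserve every Fourier mode. Concatenating over $k\ne0$ gives a sequence, of some length $\tau$, that replaces all $P$ states by $A^\tau$ times their average.

Now take $N=P^j$ followers labeled by $\mathbb Z_P^j$. Apply this sequence along each coordinate in turn, and then pin one follower for one step, with no other link. The nonzero eigenvalues over one period are those of $A^{j\tau}M(1/N)$, for which

$$
\det=1-\frac dN,\qquad \operatorname{tr}=2-\frac{g+cj\tau}{N}.
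$$

We have $1-\operatorname{tr}+\det=c(j\tau+1)/N>0$. For large $j$, also $0<\det<1$ and $1+\operatorname{tr}+\det>0$. The matrix is then Schur stable. ∎

*Remark 3:* For $c\notin\mathbb Z$ and $d\in\{2,3,\dots\}$, a long platoon can be stabilized by state-dependent switching, but by no preprogrammed schedule.

Next, let $d^*(N)$ be the supremum of those $d>0$ for which, for some $c>0$, switching achieves consensus of $N$ followers from every initial state. For fixed topologies, the corresponding supremum is $2$.

*Theorem 3:* For all $N$, $d^*(N)\le N(N+1)$. For $N\ge480$, $d^*(N)\ge N^2/1500$, and periodic schedules suffice for this lower bound.

*Proof:* Every nonzero eigenvalue of $H$ is at least $2/(N(N+1))$. To see this, take a corresponding eigenvector $u$ supported on one component of the follower graph. If the component contains a pinned vehicle, the Cauchy–Schwarz inequality along a shortest path gives $u_i^2\le\operatorname{dist}(i,0)\,u^THu$, and the distances sum to at most $N(N+1)/2$. Otherwise $u$ has sum zero. Then $\sum u_i^2\le\sum(u_i-u_r)^2$ over the component, for any vertex $r$ in it, and the same estimate applies.

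Suppose $d\ge N(N+1)$, and consider

$$
V=\|cp+dv\|_2^2-c^2\|p\|_2^2 .
$$

In the factorization (2), the factor $A$ increases $V$ by $2cd\|v\|_2^2$. The factor $K$ fixes $p$ and multiplies $cp+dv$ by the symmetric matrix $I-dH$, whose eigenvalues have modulus at least one. So $V$ never decreases. Starting from $p=0$ and $v\ne0$, consensus is impossible.

For the lower bound, choose a prime $P$ with $N/6<P\le N/3$, so that $P>80$. Set $g=1/\nu_1$, which satisfies $P^2/(4\pi^2)\le g\le P^2/16$. Consider first the system $v(t+1)=(I-gH(t))v(t)$. The rings with $a=1,\dots,(P-1)/2$ together annihilate all nonconstant modes. Thus any $P$ followers can be averaged exactly.

Starting from $v=\mathbf 1$, perform the following operations, where $0\le j\le P$.

1. Pin one follower for one step, and average it with $P-1$ untouched followers.
2. Average $80$ members of that group with $P-80$ untouched followers.
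3. Average $j$ members of the second group with $P-j$ untouched followers.
4. Pin one member of the third group for one step.

Before operation 4, the third group has value $1-80jg/P^3$. The final sum of the velocities is therefore

$$
\Sigma_j=N-2g+80jg^2/P^3 .
$$

Here $\Sigma_0<N\le\Sigma_P$, and consecutive values differ by less than $P$. Choose $j$ with $0<\Sigma_j<N$. These operations, preceded by averaging all $N$ followers, have spectral radius $\Sigma_j/N<1$. Global averaging is approximated arbitrarily well by repeatedly averaging over all windows of $P$ consecutive followers. Taking a power, we obtain a product $B$ of $\tau$ matrices $I-gH$ with $\|B\|_2<1/2$.

Return to (1), with $\eta=c/g$ and $w=v+\eta p$. One step is

$$
p\mapsto(1-\eta)p+w,\qquad w\mapsto(I-gH)w+\eta w-\eta^2p .
$$

Over the $\tau$ steps, the transition matrix as $\eta\to0$ is

$$
\begin{bmatrix}(1-\eta)^\tau I+O(\eta^2)&O(1)\\O(\eta^2)&B+O(\eta)\end{bmatrix}.
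$$

It contracts $\|p\|_2+\beta\|w\|_2$ if $\beta$ is large and then $\eta$ is small. Finally, $g>N^2/(144\pi^2)>N^2/1500$, so $d>N^2/1500$ for small $c$. ∎

## 5 Numerical examples

The values below are computed from the formulas above.

*Example 1:* The platoon in [1] has $\hat T=0.2$ and $k_p=0.1259$, so $c=0.005036$. The topology switch reported there tolerates $k_v$ up to about $3.85$, and no fixed topology tolerates $k_v\ge10.013$. By Theorem 1, a sufficiently long platoon tolerates any prescribed compact range of gains $k_v>0.02518$. At $k_v=15.02518$ we have $d=3$, so the switching must depend on the state. With the six followers of [1], no switching succeeds for $k_v\ge210.03$.

*Example 2:* Let $N=11$ and $c=d=1/(2-2\cos(2\pi/11))\approx3.150$. Every fixed topology fails, but $M(1/d)^2=0$. Hold each of the rings $a=1,\dots,5$ for two steps, and then pin one follower for one step. The nonzero eigenvalues over this period are those of $A^{10}M(1/11)$, with trace about $-1.436$ and determinant about $0.714$. Their modulus is about $0.845$, so this schedule achieves exponential consensus.

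## 6 Conclusion

For common constant gains with $k_v>\hat Tk_p>0$ and exact measurements, topology switching stabilizes long platoons unless the normalized gains form an integer pair other than $(1,2)$. Away from integer pairs, the defender needs neither the attacked gains nor a limit on attack duration, provided the gains stay in a known compact range and change rarely. Attacks with $k_v\le\hat Tk_p$, attacks that change the gains at every sample, and the exact set of gains defeated by periodic schedules remain open.

## 7 Appendix

### A. Rounding a flow to a graph

A *flow* sends amounts $f_{ij}\ge0$ from followers $i$ to followers $j$ with $s_i>s_j$.

*Lemma 3:* Suppose $f_{ij}\le s_i-s_j\le h$ on every pair carrying flow. Then there is a graph on these pairs whose Laplacian $L$ makes $(Ls)_i$ differ from the net outflow of $i$ by at most $2h$, for every $i$.

*Proof:* This is the argument of [14]. Give each pair the weight $w_{ij}=w_{ji}=f_{ij}/(s_i-s_j)\in[0,1]$. The net outflow of $i$ is $\sum_jw_{ij}(s_i-s_j)$.

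Call a vertex active if it meets at least three fractional weights. While fractional weights remain, they outnumber the active vertices. We can therefore vary them, preserving the outflow of every active vertex, until one more becomes $0$ or $1$. Repeat until none is fractional. Once a vertex is inactive, its outflow changes by at most $2h$. ∎

### B. Realizing prescribed inputs

*Lemma 4:* Fix $\lambda,\kappa,R>0$ and $0<\delta\le1$. The following holds for all sufficiently large $\Lambda$, and then for all sufficiently large $m$.

Consider at most $\kappa m$ followers with signals $s_i$ and demands $b_i$ satisfying $|b_i-\lambda s_i|\le R$. Suppose $2m$ of them can be labeled $k=\pm1,\dots,\pm m$ so that

$$
|s_k-s_*-k\Lambda/m|\le\delta,\qquad\text{where }|s_*|\le R,
$$

and suppose $|s_i|\le R$ for the others. Then some connected topology satisfies $|(Hs)_i-b_i|\le30\delta$ for all $i$.

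*Proof:* Constants in $O(\cdot)$ depend only on $\lambda,\kappa,R$. Both $\sum s_i$ and $\sum b_i$ are $O(m)$.

*Leader links.* Suppose $\sum b_i\ge0$; the other case is symmetric. At least $m/10$ signals lie in $[\Lambda/8,\Lambda/4]$, and their sum exceeds $\sum b_i$ for large $\Lambda$. Pin these vehicles one at a time until the sum of the pinned signals is within $\Lambda$ of $\sum b_i$.

Put $b_i'=b_i-D_{ii}s_i-e$, where the constant $e$ makes $\sum b_i'=0$. Then $|e|\le\Lambda/(2m)\le\delta$, and

$$
\sum_i|b_i'-\lambda s_i|=O(m),\qquad b_i's_i>0\ \text{ whenever }|s_i|>\Lambda/4.\tag{6}
$$

*Rungs.* For integers $q$ with $|5q\delta|\le\Lambda$, let $\sigma_q=s_*+5q\delta$. The rung $B_q$ consists of the vehicles with $|s_i-\sigma_q|\le2\delta$. Each rung has at least $m\delta/(2\Lambda)$ members. Signals in adjacent rungs differ by between $\delta$ and $9\delta$.

If $b_i'\ge0$, let $q(i)$ be the largest index with $\sigma_q\le s_i-3\delta$. If $b_i'<0$, let it be the smallest index with $\sigma_q\ge s_i+3\delta$. These indices exist by (6), and

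$$
3\delta\le|s_i-\sigma_{q(i)}|\le8\delta .
$$

*Direction of the flow.* We claim that $\Phi_q=\sum_{q(i)\ge q}b_i'$ is nonnegative. This sum includes every vehicle with $s_i\ge\sigma_q+8\delta$, and none with $s_i<\sigma_q-8\delta$.

If $\sigma_q\ge\Lambda/2$, all its terms are positive by (6). If $0\le\sigma_q<\Lambda/2$, it includes at least $m/4$ vehicles with $s_i\ge\Lambda/2$, and all its other vehicles have $s_i\ge-8$. Then (6) gives

$$
\Phi_q\ge\lambda\Lambda m/8-O(m)>0 .
$$

If $\sigma_q<0$, the symmetric argument shows that the complementary sum, which equals $-\Phi_q$, is nonpositive. This proves the claim.

*The flow.* A vehicle with $b_i'\ge0$ sends $b_i'$ evenly to the members of $B_{q(i)}$. A vehicle with $b_i'<0$ draws $|b_i'|$ evenly from them. In addition, $B_q$ sends $\Phi_q$ to $B_{q-1}$, spread evenly over all pairs. At the lowest rung $\Phi_q=0$.

The vehicles assigned to $B_q$ deliver the net amount $\Phi_q-\Phi_{q+1}$, so each rung member passes on exactly what it receives. Hence every vehicle has net outflow $b_i'$.

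All flows run from a higher to a lower signal, across gaps between $\delta$ and $10\delta$. The total flow on a pair is at most

$$
\frac{2\max|b_i'|}{\min|B_q|}+\frac{\max\Phi_q}{\min|B_q|^2}.
$$

For fixed $\Lambda$ this tends to zero as $m\to\infty$, so it is eventually at most $\delta$. Lemma 3 now gives $|(Hs)_i-b_i|\le21\delta$.

*Connectivity.* For large $m$, consecutive signals in increasing order differ by at most $3\delta$, and some vehicle has $|s_i|\le2\delta$. Add any missing links of the path in this order, and pin that vehicle. Each $(Hs)_i$ changes by at most $8\delta$. ∎

### C. Creating a small difference

This is the only place where non-integrality is used.

*Lemma 5:* Let all followers have gain $g>c>0$ with $(c,g)\notin\mathbb Z^2$, and let $\theta>0$. There are $n_*$, $T$, a number $\gamma$ with $0<|\gamma|<\theta$, and a sequence of $T$ topologies on $n_*$ followers with the following property. If all followers start in the same state $z$, then one designated follower ends in $A^Tz$ and another ends in $A^Tz-(0,\gamma\ell(z))$.

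*Proof:* Allow leader links only at time $0$. Measure deviations from $A^tz$ in units of $-\ell(z)$; they are then independent of $z$. Let $S_t$ be the set of velocity increments that a follower with no earlier link can receive at time $t$, in some finite platoon under some sequence of topologies. Pinning gives $1\in S_0$.

For $t\ge1$, the set $S_t$ is closed under addition: run two constructions on disjoint sets of vehicles, and give both sets of final links to one unused follower.

A follower that receives the increment $\gamma$ at time $t$, and has no other link, has deviation $((j-1)\gamma,\gamma)$ at time $t+j$. Linking an unused follower to it shows that

$$
a_jS_t\subset S_{t+j},\qquad a_j=g+(j-1)c,\quad j\ge1.\tag{7}
$$

For $t\ge2$, the set $S_t$ also has a negative element. Give a follower the increment $\gamma=g^{t-2}$ at time $t-2$, and link it to $k$ unused followers at time $t-1$. Its deviation at time $t$ is $(\gamma,(1-kg)\gamma)$. Hence $(c+g-kg^2)\gamma\in S_t$, which is negative for large $k$.

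A closed additive subsemigroup of $\mathbb R$ containing elements of both signs is a group. So the closure $\Gamma_t$ of $S_t$ is a group for $t\ge2$. By (7), for $j\ge2$ the group $\Gamma_{2j}$ contains

$$
a_{2j},\qquad g^{2j},\qquad(g+c)^j,\qquad a_j^2-a_{j-1}a_{j+1}=c^2 .
$$

Suppose no $S_t$ has a nonzero element of modulus less than $\theta$. Then each $\Gamma_{2j}$ is cyclic, with generator at least $\theta$. Each of its elements, divided by $c^2$, is a rational number with denominator at most $c^2/\theta$.

In particular, $(a_6-a_4)/c^2=2/c$ is rational. So $c$ is rational, and then so is $g=a_4-3c$. The powers $g^{2j}$ and $(g+c)^j$ have bounded denominators, which forces $g$ and $g+c$ to be integers. This contradicts $(c,g)\notin\mathbb Z^2$.

Thus some $S_t$ contains the required $\gamma$. Take $T=t+1$ and add one follower that is never linked. ∎

### D. Steering a block

Let $Q=\{z\in\mathbb R^2:|z|\le2,\ |\ell(z)|\ge g/2\}$, where $\ell$ uses the host gain.

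*Lemma 6:* Let $g\in J$, $(c,g)\notin\mathbb Z^2$ and $\varepsilon>0$. For all sufficiently large $n$, the following holds for every $g'\in J$. If all hosts start in $Q$ and the guest has norm at most $2$, then a finite sequence of connected topologies brings every follower of the block within $\varepsilon$ of $(0,1/2)$.

*Proof:* We choose $\theta$ small, then $\Lambda$ large, then $n$ large. Constants in $O(\theta)$ depend only on $c,g,J$. A quantity is called *bounded* if it has a bound that may depend on $\theta$, but not on $\Lambda$, $n$, $g'$ or the initial state.

*Step 1: Two close groups.* Take $n_*,T,\gamma$ from Lemma 5. Partition $Q$ into finitely many cells of small diameter, fixed below. Some cell contains a fixed fraction of the hosts. Let $z$ be a point of this cell. Form as many groups of $n_*$ of these hosts as possible, and run a copy of the sequence of Lemma 5 on each.

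To keep the topology connected, add the following links at every step. Join corresponding vehicles of consecutive copies, pin the whole first copy, and pin all followers outside the copies.

If all hosts in the copies started exactly at $z$, then at time $t$ the copies numbered above $t$ would be unaffected by the added links. This follows by induction, because a link between equal states produces no input. Degrees are at most $n_*+2$, so initial deviations from $z$ grow by a bounded factor.

Put $h=g|\gamma\ell(z)|$. Then $h=O(\theta)$ and $h\ge g^2|\gamma|/2$. For a sufficiently small cell diameter, independent of $\Lambda$ and $n$, the designated vehicles provide at time $T$ two sets $U^-,U^+$ of $m$ hosts each, and one spare host, such that:

- all their states are $A^Tz+O(\theta)$, and their signals differ by at most $2h$;
- every signal in $U^-$ exceeds every signal in $U^+$ by at least $h/2$;
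- $n\le\kappa m$ for a bounded $\kappa$.

All states in the block are bounded.

*Step 2: The ladder.* Number both sets from $1$ to $m$. From vehicle $k$ of $U^-$ to vehicle $l$ of $U^+$, send the flow

$$
f_{kl}=\frac{2\Lambda kl}{m^2(m+1)} .
$$

Its row and column sums are $k\Lambda/m$ and $l\Lambda/m$. For large $m$ we have $f_{kl}\le h/2$, so Lemma 3 realizes these sums within $4h$.

Add a path through $U^-\cup U^+$ ending at the spare host. Pin the spare host and all remaining followers. The path changes each input by at most $4h$. After this step, the vehicles of $U^-\cup U^+$ form a ladder

$$
x_k=z'+\frac{k\Lambda}{m}(0,1)+O(\theta),\qquad k=\pm1,\dots,\pm m.\tag{8}
$$

The point $z'$ and all other states are bounded.

*Step 3: Two deadbeat steps.* Assume first that there is no guest. Demand the velocity decrement $b_i=p_i+2v_i$ from every follower. By (8), Lemma 4 applies with $\lambda=2/g$, with $g\Lambda$ in place of $\Lambda$, with $\delta$ a fixed multiple of $\theta$, and with $R$ bounded.

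After this step, every follower satisfies $v_i=-p_i+O(\theta)$. The ladder has become

$$
x_k=z''+\frac{k\Lambda}{m}(1,-1)+O(\theta),\tag{9}
$$

where $z''$ and all other states are bounded.

Now demand $b_i=v_i-1/2$. Since $\ell(1,-1)=-d<0$, Lemma 4 applies again after reversing the labels, with $\lambda=1/d$ and with $d\Lambda$ in place of $\Lambda$. Every follower ends at $(0,1/2)+O(\theta)$.

If there is a guest, serve it first in each of the two steps. Its demand, given by the same formula, is bounded. A link to ladder vehicle $k$ decreases its velocity by $\ell'(x_{\rm guest}-x_k)$, where $\ell'(p,v)=cp+g'v$. Up to $O(\theta)$, this is an affine function of $k\Lambda/m$ with bounded intercept. Its slope is $-g'$ in (8) and $g'-c$ in (9), and both stay away from zero on $J$.

Let $\delta$ be a sufficiently large fixed multiple of $\theta$. For large $\Lambda$, the number of ladder vehicles offering a decrement in $[\delta,4\delta]$ tends to infinity with $m$. The same holds for $[-4\delta,-\delta]$. A nonempty set of such links therefore meets the guest's demand within $4\delta$.

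The hosts used have bounded states, so each receives a bounded input from the guest. Subtract this contribution from its demand, which only enlarges $R$, and apply Lemma 4 to the hosts. The resulting topology is connected. Choosing $\theta$ so that the final error is below $\varepsilon$ completes the proof. ∎

### E. Proof of Lemma 2

We first bring a nonzero multiple of the state into the set covered by Lemma 6.

Use the path that starts at the leader, passes through all hosts, and ends at the guest if there is one. Keep it until the host states are not all equal. Suppose this never happens. The interior hosts then receive no input, so neither do the two end hosts. It follows that $\ell(x_i(t))=0$ for every follower, including the guest, at all times. Thus $v_i=-(c/g)p_i$ and $p_i(t+1)=(1-c/g)p_i(t)$. The state tends to zero, and the lemma holds.

We may therefore assume that the host states are not all equal. Consider a topology that pins every follower and joins the hosts by the complete bipartite graph $K_{n/2,n/2}$. On the hosts, $H$ has eigenvalues $1$, $n/2+1$ and $n+1$. The last is simple, with eigenvector $u\in\{\pm1\}^n$ indicating the two sides. The guest is decoupled.

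As $\lambda\to\infty$, one eigenvalue of $M(\lambda)$ is $-g\lambda+O(1)$ and the other stays bounded. For large $n$, uniformly in $g'\in J$, the closed loop therefore has a simple, strictly dominant real eigenvalue $\zeta$, which belongs to $M(n+1)$. The corresponding right eigenvector of $M(n+1)$ is $w=(1/(\zeta-1),1)$. For large $n$, both $w$ and $-w$ are interior points of $Q$.

Let $\phi$ be the corresponding left eigenvector of $M(n+1)$. It is not a left eigenvector of $M(1)$. Otherwise, since $M(\lambda)$ is affine in $\lambda$, it would be one of $A$, and hence a multiple of $(0,1)$. But $(0,1)M(1)=(-c,1-g)$ with $c\ne0$.

Thus $\phi$ and $\phi M(1)$ are linearly independent. After at most one step with the star, the host values $\phi x_i$ are not all equal. Put the larger half of these values on one side of the bipartite graph, so that $\sum_iu_i\phi x_i\ne0$, and hold this topology. Then $\zeta^{-t}x(t)$ converges to a nonzero multiple of the state with hosts at $u_iw$ and the guest at $0$. After finitely many steps, a nonzero multiple of the state satisfies the hypotheses of Lemma 6.

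Choose $\varepsilon$ so that the closed ball of radius $2\varepsilon$ about $(0,1)$ lies in $Q$. Lemma 6 then produces a state whose double again satisfies its hypotheses. By linearity, it can be applied repeatedly, halving the scale each time. After finitely many repetitions, the norm is less than half its original value. ∎
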